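# The Approximability of Optimal Minibatch Partitions in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic acceleration (SA) factor of Tang, Egiazarian, Golbabaee and Davies measures how much a stochastic gradient method can gain from a partition of $n$ measurements into $K$ minibatches. They left open how to find the partition that maximizes it. We determine how well this can be done in polynomial time, when $K$ is part of the input and minibatch sizes are unrestricted. For nonnegative forward operators, the class that contains the usual blur and tomography models, the threshold is exactly 2: a weighted local search achieves it, and every smaller factor is NP-hard, even for 0/1 matrices. For general operators, every factor below 4 is NP-hard, even if only the optimal value is required. This is again sharp. The Marcus–Spielman–Srivastava bound estimates the value within $4+\varepsilon$, and a randomized algorithm finds a partition within $4+\varepsilon$ once $K\ge C_0\varepsilon^{-5}\log^2 n$. Both hardness results take $K$ large, and both remain valid for minibatches of equal size.

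## 1. Introduction

An image $x^\dagger\in\mathbb R^d$ is commonly recovered from measurements $b\approx Ax^\dagger$, with $A\in\mathbb R^{n\times d}$, by minimizing the sum of a regularizer and the data-fidelity term $f(x)=\frac1{2n}\|Ax-b\|_2^2$. Stochastic gradient and ordered-subsets solvers split the rows of $A$ into minibatches $\bar S=[S_1,\dots,S_K]$. Each iteration uses one of the functions

$$f_{S_k}(x)=\frac K{2n}\|A_{S_k}x-b_{S_k}\|_2^2 .$$

The standard step sizes are governed by the largest smoothness constant $L_b$ among these functions. Tang et al. [22] compare it with the smoothness constant $L_f$ of $f$ through the *stochastic acceleration factor*

$$\Upsilon(A,\bar S,K)=\frac{KL_f}{L_b}=\frac{\|A\|^2}{\max_k\|A_{S_k}\|^2}. \tag{1.1}$$

This quantity has since been recommended as a test of whether to use a stochastic solver [7]. It depends strongly on the partition. Tang et al. bound it for given and for random partitions, and they pose the search for the best partition as an open problem.

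Partitions with small blocks are known as row pavings in the literature on Kaczmarz methods [19], and their existence is the subject of the Kadison–Singer problem. Berman, Halpern, Kaftal and Weiss [3] proved a dimension-free paving bound for nonnegative matrices, and Marcus, Spielman and Srivastava (MSS) [17] proved one for all matrices. Polynomial-time versions of the MSS theorem, with larger constants, appeared recently [8, 12, 14].

Less is known in the opposite direction. Spielman and Zhang [21] showed that splitting a tight frame optimally into two parts is NP-hard, with a gap that amounts to a factor $5/4$ in (1.1). Further results for two parts appear in [1, 13, 23], but no gap for two parts can exceed 2, since then $1\le\Upsilon\le2$. Holyer's theorem on edge colouring [11], applied to incidence matrices of cubic graphs, gives a factor $3/2$ for three parts. We know of no earlier result that identifies the best achievable factor.

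How close to the best partition can an efficient method come? Does it help that imaging operators are so often nonnegative? Can a closer inspection of $A$ predict the best SA factor more accurately than its norm and its row norms do? We answer these questions for worst-case operators.

### 1.1. Highlights of this work

#### 1.1.1. A threshold of two for nonnegative operators

We give a deterministic local search that reaches at least half of the optimal SA factor, for every nonnegative operator and every $K$ (Theorem 5.1). We then prove that no factor below 2 can be guaranteed for all $K$ unless P = NP (Theorem 4.2).

#### 1.1.2. A threshold of four for general operators

Signs double the threshold. It is NP-hard to distinguish operators with a partition of SA factor nearly $K$ from operators for which no partition does noticeably better than $K/4$. The MSS theorem matches this for estimating the optimal value. For finding a partition, we match it when $K$ exceeds a large multiple of $\log^2n$ (Theorem 5.2).

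#### 1.1.3. The limit of efficient prediction

The numbers $\|A\|$, $\max_i\|a_i\|_2$ and $K$, where $a_i$ are the rows of $A$, confine the optimal SA factor to an explicit interval. Our hardness results hold at every value of the ratio $\|A\|^2/(K\max_i\|a_i\|_2^2)$.

> *For suitably large $K$, it is NP-hard to tell whether the optimal SA factor is near the top or near the bottom of this interval. Unless P = NP, neither the eigenspectrum of the Hessian nor any other efficiently computable statistic narrows the interval by a constant factor in the worst case.*

### 1.2. Outline

Section 2 shows where the constants 2 and 4 come from, and Section 3 fixes notation. Section 4 presents the hardness results, which are our main contribution. Section 5 presents the matching algorithms, and Section 6 concludes. The longer proofs are in the appendices.

## 2. A motivating example

Let $2\le K\le q$ be powers of two, and take the plane $\mathbb F_q^2$ as the pixel grid. Choose $K$ directions, or views. Let the rows of $A$ be the indicators of the lines in these directions, divided by $\sqrt q$. The lines of one view are orthonormal, and lines from different views have inner product $1/q$. Every row of $AA^T$ sums to $K$, so $\|A\|^2=K$.

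If each minibatch is one view, then $\Upsilon=K$. If each minibatch takes $q/K$ lines from every view, its Gram matrix has row sums $2-1/K$, and so

$$\Upsilon=\frac{K}{2-1/K}.$$

In the second partition, every line has the same total correlation with the other lines of each minibatch. Moving a single line therefore does not reduce the total correlation within minibatches.

Now replace the views by independent random orthonormal bases. One basis per minibatch still gives $\Upsilon=K$. But a minibatch that takes a small share of each of many bases resembles a square Gaussian matrix, whose squared norm is close to 4. Lemma C.1 makes this precise.

In these examples the good partition is easy to see. Our reductions hide it, so that it exists when a given graph is 3-colourable, and every partition is as poor as the mixed one when the graph is far from 3-colourable.

## 3. Notations and definitions

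We write $[n]=\{1,\dots,n\}$ and denote the spectral norm by $\|\cdot\|$. The operator $A\ne0$ has rows $a_1,\dots,a_n$ and Gram matrix $G=AA^T$. We assume $n\ge2$ and $K\le n$, and inputs to algorithms are rational. Put

$$\lambda=\|A\|^2,\qquad \nu=\max_i\|a_i\|_2^2 .$$

For a multiset of rows with multiplicities $w_i$, let

$$\Lambda(w)=\Big\|\sum_i w_i\,a_ia_i^T\Big\| .$$

For a set $S$ this is $\Lambda(S)=\|A_S\|^2$. Deleting rows or columns cannot increase $\Lambda$.

**Definition 3.1 (Load and optimal SA factor).** The *load* is $y(A,K)=\lambda/(K\nu)$. The *optimal SA factor* $\Upsilon^\star(A,K)$ is the maximum of (1.1) over all partitions of $[n]$ into $K$ minibatches. The minibatches may have different sizes and may be empty.

Both quantities are unchanged when $A$ is rescaled. To *estimate* $\Upsilon^\star$ within a factor $c$ is to output a number in $[\Upsilon^\star/c,\Upsilon^\star]$. To *find a partition* within a factor $c$ is to output $\bar S$ with $\Upsilon(A,\bar S,K)\ge\Upsilon^\star/c$.

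We treat two classes of operators side by side, with

$$h(y)=\begin{cases}1+y&\text{for the class of entrywise nonnegative operators},\\ (1+\sqrt y)^2&\text{for the class of all real operators}.\end{cases}$$

## 4. Limitations of minibatch design

### 4.1. A ceiling and two floors

We start from what follows from existing results.

**Proposition 4.1.** *In either class, with $y=y(A,K)$,*

$$\frac{Ky}{h(y)}\ \le\ \Upsilon^\star(A,K)\ \le\ K\min(1,y). \tag{4.1}$$

*Proof.* Every partition has $\sum_k\Lambda(S_k)\ge\lambda$ and $\max_k\Lambda(S_k)\ge\nu$. This gives the ceiling.

The MSS theorem [17, Corollary 1.5] states that vectors $u_i$ with $\sum_iu_iu_i^T=I$ and $\|u_i\|_2^2\le\delta$ can be split into $K$ parts, each with $\|\sum u_iu_i^T\|\le(K^{-1/2}+\delta^{1/2})^2$. Apply it with $\delta=\nu/\lambda$ to the vectors $a_i/\sqrt\lambda$, completed to a tight frame by additional short vectors. This gives $\max_k\Lambda(S_k)\le\nu(1+\sqrt y)^2$.

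The floor for nonnegative operators is essentially due to [3]. It also follows from Theorem 5.1 below. ∎

The two ends of (4.1) differ by the factor $h(y)/\max(1,y)$. This is largest at $y=1$, where it equals 2 or 4.

### 4.2. The whole interval is hard

**Theorem 4.2 (Hardness at every load).** *Fix one of the two classes, a rational $y_0>0$ and $\varepsilon\in(0,1)$. There is an integer $K_0$ such that the following problem is NP-hard for every fixed multiple $K$ of $K_0$. Given an operator $A$ in the class with $|y(A,K)-y_0|\le\varepsilon$, distinguish between two cases.*

- ***Yes:** some partition into $K$ minibatches of equal size has $\Upsilon\ge(1-\varepsilon)K\min(1,y_0)$.*
- ***No:** every partition into $K$ minibatches has $\Upsilon\le(1+\varepsilon)Ky_0/h(y_0)$.*

*The problem is also NP-hard when $K$ is part of the input and $K\ge\sqrt n$. In the nonnegative class, $A$ may be taken to be a 0/1 matrix.*

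**Corollary 4.3 (Approximation thresholds).**

1. *For nonnegative operators and every $K$, a partition within a factor 2 can be found in deterministic polynomial time.*
2. *For general operators and every $K$, the value $\Upsilon^\star$ can be estimated within $4+\varepsilon$ in polynomial time. If $K\ge C_0\varepsilon^{-5}\log^2n$, where $C_0$ is a universal constant and $\varepsilon\in(0,1)$, a partition within $4+\varepsilon$ can be found in expected polynomial time.*
3. *Fix $c<2$ in the nonnegative class, or $c<4$ in the general class. Estimating $\Upsilon^\star$ within $c$ and finding a partition within $c$ are both NP-hard. This holds for some fixed $K$, and also for $K\ge\sqrt n$.*

*Proof.* Parts 1 and 2 follow from (4.1) and Theorems 5.1 and 5.2. For part 3, take $y_0=1$ and $\varepsilon$ small in Theorem 4.2. The SA factor of a given partition can be computed to any fixed accuracy in polynomial time, so either task would separate the two cases. ∎

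### 4.3. The hard operators

We reduce from a label cover problem with a parameter $t$, described in Appendix A. Its Yes instances have $K_0=6^t$ solutions, which between them use every label of every variable exactly once. Each solution will become one minibatch. Throughout the reductions we write $y=y_0$, and the constants in $O(\cdot)$ depend only on $y$.

**Proposition 4.4.** *Fix a class, a rational $y>0$ and a sufficiently small rational $\eta>0$. For all sufficiently large $t$, there is a polynomial-time map from label cover instances to operators $A_0$ in the class, with $K_0m$ rows for some $m$, such that after a rescaling:*

- *(a) $\nu=1+O(\eta)$ and $\lambda=(y+O(\eta))K_0$;*
- *(b) for a Yes instance, the rows split into $K_0$ sets of size $m$, each with $\Lambda\le\max(1,y)+O(\eta)$;*
- *(c) for a No instance, every multiset of $m$ rows has $\Lambda\ge h(y)-O(\eta)$.*

*In the nonnegative class, $A_0$ is a 0/1 matrix before rescaling.*

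We prove this in Appendix B for nonnegative operators and in Appendix C for general operators.

In the nonnegative construction, two rows belonging to different variables overlap when their labels contradict each other. This uses the partition systems of Feige [9], together with disjoint solutions as in [10].

In the general construction, each label of a variable becomes a random block of rows. Replacing a matrix-valued item by a family of vectors is also the starting point of [21]. Here a minibatch has two options. If it takes a substantial part of one block for many variables, it defines a labeling, and extra pixels detect the contradictions in that labeling. Otherwise it takes a little of many blocks, and its norm reaches the Marchenko–Pastur edge $(1+\sqrt y)^2$, which coincides with the MSS bound.

*Proof of Theorem 4.2.* Let $A$ consist of $r$ stacked copies of $A_0$, and let $K=rK_0$. Then $n=Km$. By (a), $\nu=1+O(\eta)$ and $\lambda=(y+O(\eta))K$.

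For a Yes instance, split each copy as in (b). For a No instance, the largest minibatch of any partition contains a multiset of $m$ rows of $A_0$, so (c) applies. Substituting into (1.1) and taking $\eta$ small gives the two cases.

Any fixed $r$ is allowed. The choice $r=K_0m$ keeps the reduction polynomial and gives $K\ge\sqrt n$. ∎

**Remark 4.5 (Local coherence).** Tang et al. suggest comparing partitions by their local-accumulated-coherence

$$\mu_\ell=\max_k\max_{i\in S_k}\sum_{j\in S_k}|G_{ij}| .$$

It always satisfies $\mu_\ell\ge\max_k\Lambda(S_k)$, with equality for the Yes partitions of Appendix B. Minimizing $\mu_\ell$ within any factor below 2 is therefore NP-hard as well.

## 5. Partition algorithms that reach the thresholds

### 5.1. Nonnegative operators

The first algorithm is a weighted form of the coherence rule. Its moves are those of Lovász's graph decomposition [15], and the bound it reaches is essentially the existence bound of [3]. We obtain a polynomial running time by taking the weights from a resolvent of $G$, which keeps them within a polynomial range.

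**Algorithm 1 (Weighted coherence search).**

1. Choose a rational $\bar\lambda\in[(1+\varepsilon/2)\lambda,(1+\varepsilon)\lambda]$, and compute $p=(I-G/\bar\lambda)^{-1}\mathbf 1$.
2. Start from any partition. Write $c_{ik}=\sum_{j\in S_k\setminus\{i\}}G_{ij}p_j$.
3. While some $i\in S_k$ has $c_{ik}>(\bar\lambda-G_{ii})p_i/K$, move $i$ to a minibatch $S_l$ that minimizes $c_{il}$.

**Theorem 5.1.** *Let $A$ be nonnegative and $\varepsilon\in(0,1]$. Algorithm 1 stops after at most $5Kn/\varepsilon^2$ moves, with*

$$\max_k\Lambda(S_k)\le(1+\varepsilon)\frac\lambda K+\Big(1-\frac1K\Big)\nu .$$

*With $\varepsilon=1/n$, it runs in polynomial time and gives $\Upsilon\ge Ky/(1+y)$, where $y=y(A,K)$.*

The proof is in Appendix D. For comparison, the random-partition bound in [22] reads $\Upsilon\ge Ky/(\delta+y)$. It requires $y\le1$, and its parameter $\delta$ grows with the dimension; the experiments there use $\delta=15$. For nonnegative operators, Algorithm 1 achieves $\delta=1$ at every load. The No instances of Theorem 4.2 show that no constant $\delta<1$ is possible.

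### 5.2. General operators

The second algorithm removes one minibatch at a time. Each minibatch is a random set whose norm is bounded with certainty, and which contains every remaining row with nearly its fair probability.

**Theorem 5.2.** *There is a universal constant $C_0$ with the following property. If $\varepsilon\in(0,1)$ and $K\ge C_0\varepsilon^{-5}\log^2n$, a randomized algorithm with expected polynomial running time always returns a partition into $K$ minibatches with*

$$\max_k\Lambda(S_k)\le(1+\varepsilon)\big(\sqrt{\lambda/K}+\sqrt\nu\big)^2 .$$

The algorithm and its proof are in Appendix E. They use the barrier method of [2], with a supermartingale argument in the manner of online row sampling [5].

## 6. Conclusion

We have determined the worst-case approximability of the optimal SA factor. The threshold is 2 for nonnegative operators, both for estimating the value and for finding a partition. For general operators it is 4 for estimating the value, and also for finding a partition when $K$ is a large multiple of $\log^2n$ or more.

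These results concern the SA factor, and hence the constant $L_b$, rather than the running time of a particular solver. The hard operators are not convolutions or geometric projections, for which better partitions may be easy to find. Our algorithms do not enforce equal minibatch sizes. We have not determined the threshold for a small fixed $K$, nor shown that a partition within $4+\varepsilon$ can be found for general operators at every $K$.

## Appendix A. Label cover with disjoint solutions

For an integer $t\ge1$, put

$$K_0=6^t,\qquad \Delta_V=2^t,\qquad \Delta_U=5^t .$$

An instance consists of a bipartite graph $(V,U,E)$, with degree $\Delta_V$ on $V$ and degree $\Delta_U$ on $U$, and a $2^t$-to-one map $\pi_{vu}:[K_0]\to[3^t]$ for each edge. Thus $|E|=\Delta_V|V|=\Delta_U|U|$. We write $v\sim u$ for adjacency. A labeling $\sigma$ assigns labels in $[K_0]$ to $V$ and labels in $[3^t]$ to $U$. It satisfies the edge $vu$ if $\pi_{vu}(\sigma(v))=\sigma(u)$.

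**Theorem A.1** ([10, 20]; see [4, Theorem 2.1, Corollary 2.3 and Theorem 2.4]). *There is $\gamma>0$ such that, for every fixed $t$, it is NP-hard to distinguish between two cases.*

- ***Yes:** there are labelings $\sigma_1,\dots,\sigma_{K_0}$, each satisfying all edges, such that $k\mapsto\sigma_k(v)$ is a bijection of $[K_0]$ for every $v\in V$.*
- ***No:** every labeling satisfies at most $s|E|$ edges, where $s=2^{-\gamma t}$.*

This is the $t$-fold parallel repetition of the edge–vertex game for 3-colouring a 5-regular graph. The $6^t$ solutions arise by permuting the three colours independently in each repetition.

**Lemma A.2.** *In a No instance, let $p_{v\alpha}\ge0$ satisfy $\sum_\alpha p_{v\alpha}\le1$ for all $v\in V$. Then*

$$\sum_{u\in U}\ \max_\beta\ \sum_{v\sim u}\ \sum_{\alpha:\,\pi_{vu}(\alpha)=\beta}p_{v\alpha}\ \le\ s|E| .$$

*Proof.* Give each $u$ a maximizing label $\beta$. Give each $v$ the label $\alpha$ with probability $p_{v\alpha}$, and an arbitrary label with the remaining probability. The left side is at most the expected number of satisfied edges. ∎

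## Appendix B. The proof of Proposition 4.4 for nonnegative operators

**Construction.** The rows are indexed by pairs $(v,\alpha)\in V\times[K_0]$, so $m=|V|$. We define three matrices, each a weighted sum of terms $\chi\chi^T$ with $\chi$ a 0/1 vector.

- $G_1$ has one term for each $u\in U$ and each map $\phi$ from $[3^t]$ to the neighbours of $u$. Here $\chi$ indicates $\{(v,\alpha):v\sim u,\ \phi(\pi_{vu}(\alpha))=v\}$, and the weight is $\Delta_U/(\Delta_V\Delta_U^{3^t})$.
- $G_2$ has one term for each $u\in U$. Here $\chi$ indicates $\{(v,\alpha):v\sim u\}$, and the weight is $1/(\Delta_U\Delta_V)$.
- $G_3$ has one term for each $v\in V$. Here $\chi$ indicates $\{v\}\times[K_0]$, and the weight is 1.

With $y_-=\min(1,y)$, set

$$G=y_-G_1+(y-y_-)G_2+(1-y_-)I+\eta\,G_3 .$$

The identity is also a sum of such terms. All weights are nonnegative rationals that depend only on $y$, $\eta$ and $t$. Clear their denominators, and use each $\chi$ as a column as many times as its integer weight. This gives, in polynomial time, a 0/1 matrix $A_0$ whose Gram matrix is a multiple of $G$. We rescale so that it equals $G$.

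Consider two rows $(v,\alpha)$ and $(v',\alpha')$ and a common neighbour $u$ of $v$ and $v'$. Put $\beta=\pi_{vu}(\alpha)$ and $\beta'=\pi_{v'u}(\alpha')$. For uniformly random $\phi$, the contribution of $u$ to the corresponding entry of $G_1$ is

$$\frac{\Delta_U}{\Delta_V}\Pr\big[\phi(\beta)=v,\ \phi(\beta')=v'\big]=\begin{cases}1/(\Delta_U\Delta_V),&\beta\ne\beta',\\ 1/\Delta_V,&\beta=\beta',\ v=v',\\ 0,&\beta=\beta',\ v\ne v'.\end{cases} \tag{B.1}$$

**Part (a).** The diagonal entries of $G_1$, $G_2$ and $G_3$ are $1$, $1/\Delta_U$ and $1$. Their vectors $\chi$ have $3^t2^t=K_0$, $\Delta_UK_0$ and $K_0$ ones, respectively. Hence all three matrices have row sums $K_0$.

A symmetric nonnegative matrix with constant row sums has norm equal to that sum. Therefore

$$\nu=1+\eta+\frac{y-y_-}{\Delta_U},\qquad \lambda=(y+\eta)K_0+1-y_- ,$$

which gives (a) for large $t$.

**Part (b).** Let $S_k=\{(v,\sigma_k(v)):v\in V\}$. These sets partition the rows. For two rows of $S_k$ we have $\beta=\beta'=\sigma_k(u)$ at every common neighbour $u$. By (B.1), $G_1$ restricts to the identity on $S_k$, and so does $G_3$. The restriction of $G_2$ has row sums 1. Thus

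$$\Lambda(S_k)=1+(y-y_-)+\eta=\max(1,y)+\eta .$$

**Part (c).** Let $w$ be the multiplicity vector of a multiset of $m$ rows. Put $w_v=\sum_\alpha w_{v\alpha}$ and $W=(1+y)/\eta$. We have

$$\Lambda(w)=\big\|\operatorname{diag}(\sqrt w)\,G\,\operatorname{diag}(\sqrt w)\big\| .$$

The term $\eta G_3$ alone gives $\Lambda(w)\ge\eta\max_vw_v$. We may therefore assume that $w_v\le W$ for all $v$. Using $\sqrt w$ as a test vector gives $\Lambda(w)\ge w^TGw/m$.

Let $F$ be the matrix whose entry is $1/(\Delta_U\Delta_V)$ times the number of common neighbours $u$ with $\beta=\beta'$. By (B.1), $G_1\ge I+G_2-F$ entrywise. Hence

$$w^TGw\ \ge\ w^Tw+y\,w^TG_2w-w^TFw . \tag{B.2}$$

Since $w$ has integer entries, $w^Tw\ge m$. By Cauchy–Schwarz and $\Delta_U|U|=\Delta_Vm$,

$$w^TG_2w=\frac1{\Delta_U\Delta_V}\sum_u\Big(\sum_{v\sim u}w_v\Big)^2\ \ge\ \frac{(\Delta_Vm)^2}{\Delta_U\Delta_V|U|}=m .$$

For the last term, put $z_{u\beta}=\sum_{v\sim u}\sum_{\alpha:\pi_{vu}(\alpha)=\beta}w_{v\alpha}$, so that $\sum_\beta z_{u\beta}\le W\Delta_U$. Lemma A.2 with $p=w/W$ gives

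$$w^TFw=\frac1{\Delta_U\Delta_V}\sum_{u,\beta}z_{u\beta}^2\ \le\ \frac W{\Delta_V}\sum_u\max_\beta z_{u\beta}\ \le\ \frac{W^2s|E|}{\Delta_V}=W^2sm .$$

Substituting into (B.2) yields $\Lambda(w)\ge1+y-W^2s$. This is at least $1+y-\eta$ for large $t$. ∎

## Appendix C. The proof of Proposition 4.4 for general operators

In this appendix $h=(1+\sqrt y)^2$. We use three standard facts.

- **(F1)** [18, Theorem 5.17] Let $\psi$ be a $\ell$-Lipschitz function of independent Haar matrices in $SO(L)$, $L\ge3$, for the $\ell_2$-sum of the Frobenius metrics. Then $\Pr[|\psi-\mathbb E\psi|\ge z]\le2e^{-cLz^2/\ell^2}$, with $c>0$ universal.
- **(F2)** [6, Theorem II.13] Let $j\le L$, and consider a $j\times L$ matrix with independent $N(0,1/L)$ entries. With probability at least $1-2e^{-Lz^2/2}$, all its singular values lie within $\sqrt{j/L}+z$ of 1.
- **(F3)** [16] Let $Z$ be $M\times N$ with independent $N(0,1/N)$ entries, and let $M/N\to y'>0$. The empirical eigenvalue distribution of $Z^TZ$ converges in probability to a law whose support has right endpoint $(1+\sqrt{y'})^2$.

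### C.1. Blocks that cannot be mixed

**Lemma C.1.** *Let $\eta$ be sufficiently small and $K_0\ge\eta^{-3}$. For all sufficiently large $M$, with $N=\lceil M/y\rceil$, there are rational $M\times N$ matrices $B_1,\dots,B_{K_0}$ with the following properties.*

1. *Every row has squared norm $1+O(\eta)$. Moreover, $\|B_\alpha\|^2\le\max(1,y)+O(\eta)$ for every $\alpha$, and $\|\sum_\alpha B_\alpha^TB_\alpha\|=(y+O(\eta))K_0$.*
2. *Every multiset of at least $(1-\eta)M$ rows that takes at most $\eta^2M$ rows from each $B_\alpha$, counted with multiplicity, has $\Lambda\ge h-O(\eta)$.*

*Proof.* Put $L=\max(M,N)$. Let $B_\alpha$ be $\sqrt{L/N}$ times the top-left $M\times N$ corner of a Haar matrix in $SO(L)$, independently for each $\alpha$. We show that both properties hold with probability tending to one as $M\to\infty$. They amount to finitely many inequalities between continuous functions of the entries, so we may then pass to nearby rational matrices.

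*Property 1.* We have $\|B_\alpha\|^2\le L/N\to\max(1,y)$. The norm of a row is $O(1)$-Lipschitz and has second moment 1. So (F1) and a union bound control all the row norms. Taking traces then gives the lower bound on $\|\sum_\alpha B_\alpha^TB_\alpha\|$.

For a unit vector $x$, the function $(\sum_\alpha\|B_\alpha x\|_2^2)^{1/2}$ is $O(1)$-Lipschitz and has second moment $K_0M/N$. Apply (F1) on an $\eta$-net of the sphere with at most $(3/\eta)^N$ points. With probability tending to one,

$$\Big\|\sum_\alpha B_\alpha^TB_\alpha\Big\|^{1/2}\le\frac{\sqrt{K_0M/N}+O\big(\sqrt{\log(1/\eta)}\big)}{1-\eta}.$$

Since $K_0\ge\eta^{-3}$, this is the required upper bound.

*Property 2.* By deleting rows, we may assume that the multiset has exactly $M'=\lceil(1-\eta)M\rceil$ rows. If a multiplicity exceeds $2h$, that row alone gives $\Lambda\ge h$. So fix a multiplicity vector $w$ with entries at most $2h$. Let $B_w$ be the matrix of the distinct selected rows, with row $i$ multiplied by $\sqrt{w_i}$. Then $\Lambda(w)=\|B_w\|^2$. All estimates below are uniform in $w$.

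Let $Z'$ be $M'\times N$ with independent $N(0,1/N)$ entries. By (F3), there is $\kappa=\kappa(y,\eta)>0$ such that, with probability tending to one, at least $q=\lceil\kappa N\rceil$ singular values of $Z'$ exceed $\sqrt h-O(\eta)$. Let $\Phi(X)$ be the root mean square of the $q$ largest singular values of $X$. Then $\Phi$ is a norm, and

$$\Phi(X)\le\|X\|,\qquad \Phi(X)\le\|X\|_F/\sqrt q .$$

Moreover, $\Phi(X)^2$ is a convex function of $X^TX$, by Ky Fan's maximum principle.

*Step 1: Gaussian rows with multiplicities.* Let $Z_w$ have rows $\sqrt{w_i}\,z_i$, with independent $z_i\sim N(0,I_N/N)$. Index the rows of $Z'$ as $z_{ij}$, $1\le j\le w_i$. Then $Z'^TZ'$ is the average, over all choices of the indices $j(i)$, of

$$\sum_iw_i\,z_{i,j(i)}z_{i,j(i)}^T .$$

Each of these matrices is distributed as $Z_w^TZ_w$. By convexity,

$$\mathbb E\,\Phi(Z_w)^2\ge\mathbb E\,\Phi(Z')^2\ge h-O(\eta).$$

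The Gaussian Poincaré inequality gives $\operatorname{Var}\Phi(Z_w)\le2h/(Nq)$. Hence $\Phi(Z_w)\ge\sqrt h-O(\eta)$ with probability tending to one.

*Step 2: from Gaussian to Haar rows.* Suppose that $m_\alpha\le\eta^2M$ distinct rows are selected from $B_\alpha$. Let $\tilde Z_\alpha$ be $m_\alpha\times L$ with independent $N(0,1/L)$ entries. Write its polar decomposition as $\tilde Z_\alpha=P_\alpha Q_\alpha$, with $P_\alpha$ positive definite. Since $m_\alpha<L$, the matrix $Q_\alpha$ is distributed as $m_\alpha$ rows of a Haar matrix in $SO(L)$.

Stack these matrices into $\tilde Z$ and $Q$, and let $P$ be block diagonal with blocks $P_\alpha$. By (F2), with probability tending to one, $\|P-I\|\le2\eta$ and $\|\tilde Z\|\le3$. On this event,

$$\|\tilde Z-Q\|=\|(I-P^{-1})\tilde Z\|=O(\eta).$$

Keep the first $N$ columns and multiply row $i$ by $\sqrt{w_iL/N}=O(1)$. This couples $Z_w$ and $B_w$ so that $\|Z_w-B_w\|=O(\eta)$ on the same event. By Step 1, for large $M$,

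$$\Pr\big[\Phi(B_w)\ge\sqrt h-O(\eta)\big]\ge\tfrac12 . \tag{C.1}$$

*Step 3: all multisets at once.* As a function of the Haar matrices, $\Phi(B_w)$ is $O(q^{-1/2})$-Lipschitz. By (F1), it deviates from its mean by more than $\eta$ with probability at most $2e^{-c'N^2}$, where $c'=c'(y,\eta)>0$. Together with (C.1), this shows that

$$\|B_w\|\ge\Phi(B_w)\ge\sqrt h-O(\eta)$$

except with probability $2e^{-c'N^2}$. There are at most $(2h+1)^{K_0M}$ vectors $w$, which is only exponential in $N$. A union bound completes the proof. ∎

### C.2. The reduction

**Construction.** Put $C=\lceil h/\eta^4\rceil$. Choose $t$ so large that

$$K_0\ge\max(C,\eta^{-3}),\qquad Cs\le\eta^2 .$$

A *test* is a set of $C$ pairs $(v_j,\alpha_j)\in V\times[K_0]$ for which there is a common neighbour $u$ of the $v_j$ such that the labels $\pi_{v_ju}(\alpha_j)$ are pairwise distinct. Each pair belongs to at most $D$ tests, where $D$ depends only on $t$ and $C$.

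Choose $M\ge D$ to be a power of 4 that is large enough for Lemma C.1. The matrices $B_\alpha$ do not depend on the label cover instance, so they are constants of the reduction. Fix also an orthonormal Hadamard basis of $\mathbb R^M$, with entries $\pm M^{-1/2}$.

The operator $A_0$ has a block of $M$ rows for each pair $(v,\alpha)$, so $m=M|V|$. It has two kinds of columns.

- Each $v\in V$ has $N$ *private columns*. On them, the block $(v,\alpha)$ equals $B_\alpha$, and the blocks of all other vertices vanish.
- Each test has one *test column*. On each of the $C$ blocks in the test, this column equals $\eta$ times a Hadamard basis vector. It vanishes elsewhere. Within a block, different tests use different basis vectors.

The matrix $A_0$ is rational and can be written down in polynomial time.

**Part (a).** The test columns add at most $\eta^2D/M\le\eta^2$ to the squared norm of a row. They are mutually orthogonal, and each has squared norm $\eta^2C\le\eta^2K_0$. The private columns form a block diagonal matrix of squared norm $(y+O(\eta))K_0$. These facts and Lemma C.1 give (a).

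**Part (b).** Let $S_k$ be the union of the blocks $(v,\sigma_k(v))$, $v\in V$. No test contains two of these pairs, because both labels project to $\sigma_k(u)$ at any common neighbour $u$. Distinct blocks in $S_k$ therefore have disjoint column supports. Each block has squared norm at most $\|B_\alpha\|^2+\eta^2$, which gives (b).

**Part (c).** Take a multiset of $m$ rows. We may assume that $\Lambda<h$. Let $\theta_{v\alpha}M$ be the number of its rows in the block $(v,\alpha)$, and put $\theta_v=\sum_\alpha\theta_{v\alpha}$. Then $\sum_v\theta_v=|V|$. Taking the trace of $\sum_iw_ia_ia_i^T$ over the private columns of $v$ gives

$$(1-O(\eta))\,\theta_vM\le Nh ,$$

so $\theta_v=O(1)$.

Call $v$ *heavy* if $\theta_{v\alpha}>\eta^2$ for some $\alpha$, and fix one such label $\alpha(v)$. The diagonal entry of $\sum_iw_ia_ia_i^T$ at a test column equals $\eta^2\sum_j\theta_{v_j\alpha_j}$. If a test consisted of pairs $(v,\alpha(v))$ with $v$ heavy, this entry would exceed $\eta^4C\ge h$, contrary to our assumption.

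So at every $u$, the labels $\alpha(v)$ of the heavy neighbours have fewer than $C$ distinct projections. One projection is then shared by at least a fraction $1/C$ of these neighbours. Let $V_H$ be the set of heavy vertices. Apply Lemma A.2 with $p_{v,\alpha(v)}=1$ for $v\in V_H$ and $p=0$ elsewhere. It gives $\Delta_V|V_H|/C\le s|E|$, that is,

$$|V_H|\le Cs|V|\le\eta^2|V| .$$

The heavy vertices thus contribute $O(\eta^2)|V|$ to $\sum_v\theta_v$. For small $\eta$, some vertex $v$ that is not heavy has $\theta_v\ge1-\eta$. Restrict the multiset to the blocks of this $v$ and to its private columns. Property 2 of Lemma C.1 gives $\Lambda\ge h-O(\eta)$. ∎

## Appendix D. The proof of Theorem 5.1

Since $G$ is entrywise nonnegative and $\|G\|<\bar\lambda$, the Neumann series for $p$ gives $p\ge\mathbf 1$. Also,

$$\|p\|_2\le(1+2/\varepsilon)\sqrt n\le3\sqrt n/\varepsilon,\qquad Gp=\bar\lambda(p-\mathbf 1).$$

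The last identity shows that $\sum_kc_{ik}=(\bar\lambda-G_{ii})p_i-\bar\lambda$. Hence

$$\min_lc_{il}\le\frac{(\bar\lambda-G_{ii})p_i}K-\frac{\bar\lambda}K .$$

Consider the potential

$$\sum_k\ \sum_{i,j\in S_k,\ i<j}G_{ij}p_ip_j ,$$

which lies between $0$ and $\lambda\|p\|_2^2/2$. A move lowers it by $p_i(c_{ik}-c_{il})>\bar\lambda/K$. So there are at most $K\|p\|_2^2/2\le5Kn/\varepsilon^2$ moves.

At termination, every $i\in S_k$ satisfies

$$\sum_{j\in S_k}G_{ij}p_j\le\Big(\frac{\bar\lambda}K+\Big(1-\frac1K\Big)G_{ii}\Big)p_i .$$

If a symmetric nonnegative matrix $X$ and a positive vector $p$ satisfy $Xp\le\mu p$, then $\|X\|\le\mu$. Applying this to each diagonal block of $G$ proves the first claim.

Finally, $\lambda\le n\nu$. With $\varepsilon=1/n$, the bound is therefore at most $\lambda/K+\nu=\nu(1+y)$. ∎

## Appendix E. The proof of Theorem 5.2

### E.1. Sampling one minibatch

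**Lemma E.1.** *Let $R=\sum_{i\in T}a_ia_i^T$, where $\|a_i\|_2^2\le\bar\nu$. Let $\tau>0$, put $x=(\sqrt\tau+\sqrt{\bar\nu})^2$, and suppose that $\varrho\ge\|R\|$ and $\varrho>x$. One pass through $T$ produces a random set $S\subseteq T$ such that $\Lambda(S)\le x$ always, and $\Pr[i\in S]\ge\tau/\varrho$ for every $i\in T$.*

*Proof.* Put $c=(\tau+\sqrt{\tau\bar\nu})/\varrho<1$, and initialize $Y$ to

$$Y_0=xI-cR\ \succeq\ (\bar\nu+\sqrt{\tau\bar\nu})\,I .$$

Process the rows in any fixed order. At row $i$, compute $r_i=a_i^TY^{-1}a_i$, and accept the row with probability

$$\xi_i=c\,\max\{0,\ 1-(1-c)r_i\}.$$

On acceptance, subtract $(1-c)a_ia_i^T$ from $Y$. On rejection, add $c\,a_ia_i^T$.

Acceptance occurs only if $(1-c)r_i<1$, so $Y$ stays positive definite. At the end $Y=xI-\sum_{i\in S}a_ia_i^T$, which proves the norm bound.

Put $z=Y^{-1}a_i$. By the Sherman–Morrison formula, $Y^{-1}$ changes by

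$$\frac{1-c}{1-(1-c)r_i}\,zz^T\ \text{ on acceptance},\qquad -\frac c{1+cr_i}\,zz^T\ \text{ on rejection}.$$

If $\xi_i>0$, then $1-\xi_i=(1-c)(1+cr_i)$, and the expected change is zero. If $\xi_i=0$, the change is negative semidefinite. Thus $\mathbb E\,Y^{-1}\preceq Y_0^{-1}$ at every step, and

$$\mathbb E\,r_i\le\frac{\sqrt{\bar\nu}}{\sqrt{\bar\nu}+\sqrt\tau}.$$

It follows that $\Pr[i\in S]\ge c\,(1-\mathbb E\,r_i)\ge\tau/\varrho$. ∎

### E.2. Removing minibatches until none is needed

We prove the theorem with $1+O(\varepsilon)$ in place of $1+\varepsilon$ and for $\varepsilon\le1/4$; rescaling $\varepsilon$ then gives the statement. The implied constants in this subsection are universal.

Choose $\bar\nu$ and $\tau$ to be squares of rationals that bound from above, within a factor $1+\varepsilon$, the numbers

$$\nu\qquad\text{and}\qquad\max\Big\{\frac{\lambda}{(1-\varepsilon)(1-2\varepsilon)K},\ \varepsilon^2\nu\Big\},$$

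respectively. Then $x=(\sqrt\tau+\sqrt{\bar\nu})^2$ satisfies

$$x\le(1+O(\varepsilon))\big(\sqrt{\lambda/K}+\sqrt\nu\big)^2,\qquad x/\tau=O(\varepsilon^{-2}).$$

In each round, let $R$ be the sum of $a_ia_i^T$ over the remaining rows, and compute a rational $\varrho\in[\|R\|,(1+\varepsilon)\|R\|]$. If $\varrho\le x$, the remaining rows form the last minibatch. Otherwise, remove a minibatch given by Lemma E.1. Every minibatch has $\Lambda\le x$, so it remains to count the rounds. We regard all matrices as operators on the row space of $A$, whose dimension $d'$ is at most $n$.

*Rounds with $\|R\|\ge2x\varepsilon^{-2}\log n$.* Put $\zeta=\varepsilon/x$ and

$$\Psi=\log\big(\operatorname{tr}e^{\zeta R}/d'\big)\in[0,\zeta\lambda].$$

The matrix $X$ removed in a round satisfies $0\preceq X\preceq xI$. Conditionally on the past, it also satisfies $\mathbb EX\succeq(\tau/\varrho)R$. The first property gives $e^{-\zeta X}\preceq I-(1-\varepsilon/2)\zeta X$. By the Golden–Thompson inequality,

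$$\mathbb E\operatorname{tr}e^{\zeta(R-X)}\le\operatorname{tr}e^{\zeta R}-(1-\varepsilon/2)\frac{\zeta\tau}\varrho\operatorname{tr}\big(Re^{\zeta R}\big).$$

A distribution on $d'$ points has entropy at most $\log n$, so

$$\frac{\operatorname{tr}(Re^{\zeta R})}{\operatorname{tr}e^{\zeta R}}\ \ge\ \|R\|-\frac{\log n}\zeta\ \ge\ (1-\varepsilon/2)\|R\| .$$

By Jensen's inequality, $\Psi$ falls in conditional expectation by at least $(1-2\varepsilon)\zeta\tau$ in each such round. The expected number of these rounds is therefore at most

$$\frac{\lambda}{(1-2\varepsilon)\tau}\le(1-\varepsilon)K .$$

*Later rounds.* Once $\|R\|<2x\varepsilon^{-2}\log n$, each round removes each remaining row with conditional probability at least $\tau/\varrho=\Omega(\varepsilon^4/\log n)$. By a union bound over the rows, the expected number of further rounds is $O(\varepsilon^{-4}\log^2n)$.

For $C_0$ large enough, the expected number of minibatches is at most $(1-\varepsilon/2)K$. By Markov's inequality, at most $K$ are used with probability at least $\varepsilon/2$. We restart whenever more than $K$ are needed, which takes at most $2/\varepsilon$ attempts on average. Every matrix $Y$ is a linear combination of $I$ and the $a_ia_i^T$ with rational coefficients of polynomial size, so the expected running time is polynomial. ∎
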